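# Stable universality classes for purification in sparse nonunitary quantum processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the scaling limit of slow purification for two families of sparse $d\times d$ random matrices: (i) matrices with a Poisson number of entries in each row, and (ii) monitored circuits that mix basis states in random pairs. The weights have uniform phases, and nonlattice moduli with all moments finite. We treat both independent products and Born-rule dynamics. The slow phase is governed by an exponent $\mu>1$, fixed by the law of one weight. For $\mu\ge2$ the entropies have the Ginibre scaling laws. For $1<\mu<2$ they do not: the purification time is of order $d^{\mu-1}$, and each $\mu$ gives a different pair of universality classes. For complex Gaussian matrices with mean degree $K$, this happens when $e^{1-\gamma}<K<2$, where $\gamma$ is Euler's constant. It also happens in the unit-charge sector of an all-to-all, two-local, charge-conserving qubit circuit. For each limit law we compute the early-time entropies and all late-time spectral gaps. The proofs do not use replicas.

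## I. Introduction

The subject of this paper is the purification of a quantum system whose evolution in each timestep is a sparse matrix. We first recall the picture for dense matrices.

Let $M_t=m_t\cdots m_1$ be a product of random $d\times d$ matrices acting on the maximally mixed state. Write

$$
\check\rho_t=\frac{M_tM_t^\dagger}{d},\qquad \rho_t=\frac{\check\rho_t}{\operatorname{tr}\check\rho_t},\qquad S_n=\frac{\ln\operatorname{tr}\rho_t^n}{1-n},\tag{1}
$$

with $S_1$ the von Neumann entropy. The factors may be independent random matrices (IRM). Alternatively they may describe measurements, in which case Born's rule (BR) weights their joint law by $\operatorname{tr}\check\rho_t$.

De Luca, Liu, Nahum and Zhou [1] argued that when the purification time $t_*$ is large, each ensemble has universal scaling laws in the variable $x=t/t_*$. These are the laws of Ginibre products. In their picture rare events can change $t_*$ drastically, but generically leave the scaling functions intact. They expected this to hold within the charge sectors of symmetric circuits, and they asked what happens for sparse matrices.

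We answer this question for two sparse families with uniform phases and light-tailed, nonlattice moduli. There is a sharp transition *inside* the slowly purifying phase, beyond which rare events change the scaling functions as well.

The simplest example is a matrix with, on average, $K$ complex Gaussian entries per row. For $K>e^{1-\gamma}\approx1.526$, let $\mu>1$ solve $\Gamma(1+\mu)=K^{\mu-1}$. We prove the following phase diagram.

| Mean degree | Purification time | Scaling limit |
|---|---|---|
| $K>2$ | $(1-2/K)\,d$ | Ginibre |
| $K=2$ | $(\frac32-\gamma-\ln2)\,d/\ln d$ | Ginibre |
| $e^{1-\gamma}<K<2$ | $\text{const}\times d^{\mu-1}$ | stable class of index $\mu$ |
| $K\le e^{1-\gamma}$ | $O(\ln^2d)$ under Born's rule | not determined here |

In the stable classes, purification proceeds by rank-one jumps. Taking $d\to\infty$ and then $x\to0$, we find in both ensembles

$$
S_1=\frac{1}{\mu-1}\Big(\ln\frac{\mu-1}{x}-\gamma\Big)+1+o(1),\qquad S_2=\Big(\frac2\mu+o(1)\Big)\ln\frac1x .\tag{2}
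$$

At $\mu=2$ the first formula reduces to the replica prediction $\ln(1/x)+1-\gamma$ of Ref. [1]. For $\mu<2$, no choice of $t_*$ reconciles Eq. (2) with the Ginibre laws. The same classes occur in two measurement processes for qubits (Sec. II B).

Heuristically, an amplitude moving through a sparse product splits along the branches of a tree. Occasionally it meets a run of large weights and grows to a finite fraction of the total norm. This happens at a rate of order $d^{1-\mu}$. Ordinary interference purifies at a rate of order $1/d$, so the rare runs win when $\mu<2$. The limiting $\operatorname{tr}\check\rho$ then has infinite variance, and there are no integer replica moments to continue.

The proof does not follow these runs individually. We attach to each row of the product a random weight representing its entire future on the tree. Observables dressed in this way are exactly conserved, on average, by splitting. Their drift comes only from the merging of amplitudes, and it can be computed from typical rows.

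The critical regime for Ginibre products was found in Refs. [2, 3]. Ahn [4] proved its universality for right unitarily invariant factors with singular values bounded above and below. Related monitored models appear in Ref. [5], and the real and Clifford classes in Refs. [6, 7]. Those two classes come from algebraic restrictions on the dynamics, which are absent here.

For diluted matrices of positive density, Hanin and Nica [8] obtained the law of the norm of one vector. At bounded degree, Cook and Derrida [9] computed the top Lyapunov exponent through polymers on trees [10]. The boundary of our slow phase is the polymer freezing point, which also governs the classical inference problems of Refs. [11, 12]. The timescale $d^{\mu-1}$ has classical counterparts in heavy-tailed population models [13] and semi-pushed fronts [14, 15]. These suggested the present result, and the stable classes can be viewed as matrix analogues of the Beta coalescents of Ref. [13].

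## II. Sparse models and universality

We define the matrix products first, then their measurement interpretation, and then state the scaling limit.

### A. Products of independent sparse matrices

Let $w\neq0$ be a complex random variable whose phase is uniform and independent of $|w|$. Throughout, we assume that $|w|$ has all moments finite and that $\ln|w|$ is not supported on an arithmetic progression. We normalize by $K\,\mathbb E|w|^2=1$. All weights below are independent copies of $w$.

**Model A.** Each row $i$ independently chooses a Poisson($K$) number $r$ of independent uniform sites $j_1,\dots,j_r$, and $(m\psi)_i=\sum_{a\le r}w_a\psi_{j_a}$.

**Model B.** Here $d$ is even and $K=2$. The sites are split uniformly at random into ordered pairs $(j_1,j_2)$. The two amplitudes of a pair are replaced by $w_1\psi_{j_1}\pm w_2\psi_{j_2}$.

In either model a step consists of $d/p$ *blocks*, each with $r$ inputs and $p$ outputs. In A we have $p=1$, and in B we have $p=r=2$. In both, $\mathbb E\,m^\dagger m=I$. Expectations without a subscript refer to the IRM ensemble.

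The phase diagram is determined by the strictly convex function

$$
\phi(s)=K\,\mathbb E|w|^{2s},\qquad \phi(1)=1 .\tag{3}
$$

We call $\phi'(1)<0$ the *slow phase*. There we let $\mu>1$ be the other root of $\phi=1$, with $\mu=\infty$ if there is none, and we set $\alpha=\min(\mu,2)$. Gaussian weights give $\phi(s)=K^{1-s}\Gamma(1+s)$.

### B. Measurement processes

Since $\mathbb E\,m^\dagger m=I$, the matrices $m$ are the Kraus operators of a measurement. Its trajectories have the IRM law weighted by $\operatorname{tr}\check\rho_t$. Model B has two concrete realizations.

The first is a charge-conserving circuit on $d$ qubits, in the sector with one excitation. In each step every occupation number $n_j$ is read with outcome $y_j\sim N(\sigma n_j,1)$. Each qubit then receives a random phase, and balanced beam splitters act on random pairs. This gives $2|w|^2=e^{\sigma y-\sigma^2/2}$ with $y$ standard normal, so

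$$
\mu=2\ln2/\sigma^2 .
$$

The stable classes occupy the range $\ln2<\sigma^2<2\ln2$.

The second acts on all $d=2^{\mathcal V}$ states of $\mathcal V$ qubits, with one measurement per step. We measure a fresh diagonal observable whose entries are independent and uniform in $\mathbb R/\mathbb Z$. The readout has additive noise with a continuous, positive, nonconstant density $P$. We then apply random diagonal phases, and one Hadamard gate conjugated by a random permutation of the basis. Now $\phi(s)=2^{1-s}\int P^s$. In the stable phase of this process, $t_*\propto2^{(\mu-1)\mathcal V}$.

### C. The purification time

Consider a tree in which each vertex has an independent number $r$ of children and each edge has a weight $|w|^2$. Let $V^{(\ell)}$ be the sum, over paths of length $\ell$ from the root, of the products of the weights.

We use the following known facts about the slow phase [16, 17, 18]. The martingale $V^{(\ell)}$ converges in $L^1$ to a mean-one solution of

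$$
V\overset{d}{=}\sum_{a\le r}|w_a|^2V_a ,\tag{4}
$$

and $\mathbb EV^s<\infty$ for $0<s<\mu$. If $\mu<\infty$, then [18, Theorem 4.2]

$$
\mathbb P(V>y)\sim\frac{\kappa\,y^{-\mu}}{\mu\phi'(\mu)},\qquad 
\kappa=\mathbb E\Big[\Big(\sum_a|w_a|^2V_a\Big)^\mu-\sum_a\big(|w_a|^2V_a\big)^\mu\Big]\in(0,\infty).\tag{5}
$$

The variable $V$ will describe the past of a row. Its future is described by $W=V$ in model A, and by $W=2|w|^2V$, with independent factors, in model B. Thus

$$
\mathbb P(W>y)\sim Hy^{-\mu},\qquad H=\frac{p^{\mu-1}\kappa}{\mu\phi'(\mu)} .
$$

We define

$$
t_*=\begin{cases}
d^{\mu-1}/[\kappa H\,\Gamma(\mu+1)\Gamma(2-\mu)], & \mu<2,\\[2pt]
d/(2\kappa H\ln d)=p\,\phi'(2)\,d/\ln d, & \mu=2,\\[2pt]
(1-\phi(2))\,d, & \mu>2,\ \text{model A},\\[2pt]
2(1-\phi(2))\,d/(2\phi(2)-1), & \mu>2,\ \text{model B}.
\end{cases}\tag{6}
$$

### D. Scaling limit

Let $\mathcal C_k$ be the cone of positive definite $k\times k$ matrices. Write $\zeta,\zeta_1,\zeta_2,\dots$ for independent standard complex Gaussian vectors in $\mathbb C^k$, and put $\xi=G^{1/2}\zeta$ and $\xi_a=G^{1/2}\zeta_a$. For $\mu<2$ define

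$$
\mathcal Lf(G)=\int_0^\infty\nu(dy)\,\mathbb E\Big[f(G+y\xi\xi^\dagger)-f(G)-yf'(G)[\xi\xi^\dagger]\Big],\qquad
\nu(dy)=\frac{y^{-1-\mu}\,dy}{\Gamma(\mu)\Gamma(2-\mu)} .\tag{7}
$$

For $\mu\ge2$ define

$$
\mathcal Lf(G)=\tfrac12\,\mathbb Ef''(G)[\xi_1\xi_2^\dagger,\xi_2\xi_1^\dagger]+\tfrac b2f''(G)[G,G].\tag{8}
$$

Here $f''$ is extended complex-bilinearly, $b=\phi(2)$ in model A, and $b=1$ in model B.

These are invariant operators of Lévy type on $\mathcal C_k=GL_k(\mathbb C)/U(k)$. Such an operator generates a conservative Feller process, and $(z-\mathcal L)C_c^\infty$ is dense in $C_0$ for every $z>0$ [19, 20]. We call this process $\mathcal G_x$ and start it at $I$.

**Theorem 1.** *Consider model A or B with $\phi'(1)<0$. Fix $x>0$, put $t=\lfloor xt_*\rfloor$, and let $d\to\infty$.*

*(a) In the IRM ensemble, the ordered spectrum of $\check\rho_t$ converges in law in $\ell^1$. The limit $\lambda_1\ge\lambda_2\ge\dots>0$ is characterized by*

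$$
\sum_j\lambda_j\zeta_j\zeta_j^\dagger\overset d=\mathcal G_x\quad\text{for every }k,\tag{9}
$$

*with the $\zeta_j$ independent of $\lambda$. In the BR ensemble the limit is this law weighted by $\tau=\sum_j\lambda_j$.*

*(b) In both ensembles, each $S_n$ with $n\ge1$ converges in law to the corresponding entropy of $(\lambda_j/\tau)$. In the BR ensemble the means also converge.*

*(c) The law of $(\lambda_j/\tau)$ depends only on $x$, on $\alpha=\min(\mu,2)$, and on the ensemble. For $\alpha=2$ it is the scaling limit of complex Ginibre products.*

In model A the product can vanish. By (a) this has probability tending to zero, so it does not affect (b).

Under Born's rule, Theorem 1 covers the entire range of slow purification. We prove the following in Appendix B.

**Proposition 2.** *In model A or B, suppose that either $\phi'(1)>0$ and $t\ge c\ln d$ with $c>1/\phi'(1)$, or $\phi'(1)=0$ and $t/\ln^2d\to\infty$. Then $\mathbb E_{\rm BR}\operatorname{tr}\rho_t^2\to1$.*

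Readers interested mainly in the explicit formulas can go directly to Sec. IV.

## III. Derivation of the scaling limit

Fix $s\in(1,\alpha)$, so that $\phi(s)<1$ and $\mathbb EW^s<\infty$. Matrix norms are Hilbert–Schmidt norms, $\mathbb E_t$ is expectation given the first $t$ steps, and $e_k$ is the $k$th elementary symmetric function of the eigenvalues.

### A. Rows and their moments

A configuration $X=(u_1,\dots,u_d)$ of vectors in $\mathbb C^k$, which we call rows, evolves by $u_i\mapsto\sum_jm_{ij}u_j$. With $\langle\cdot\rangle$ the average over rows, put

$$
G=\langle uu^\dagger\rangle,\qquad\tau=\operatorname{tr}G,\qquad\Theta=\langle|u|^{2s}\rangle\ge\tau^s .
$$

We use two initial conditions. In the *basis start*, $k=d$ and the rows are the standard basis vectors. Then $G_t$ has the spectrum $\lambda_j(t)$ of $\check\rho_t$. In the *Gaussian start*, $k$ is fixed and the rows are independent standard Gaussians. Then unitary invariance gives

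$$
G_t\overset d=\sum_j\lambda_j(t)\,\zeta_j\zeta_j^\dagger .\tag{10}
$$

**Lemma 3.** *The matrix $G_t$ is a martingale, and $e_2(G_t)$ is a supermartingale. With $C$ independent of $d$ and $k$,*

$$
\mathbb E_t\Theta_{t+1}\le\phi(s)\Theta_t+C\tau_t^s,\qquad
\mathbb E_t\big[\|G_{t+1}-G_t\|^s+|\tau_{t+1}-\tau_t|^s\big]\le Cd^{1-s}\Theta_t .\tag{11}
$$

*Proof.* In A the new rows are independent, each with second-moment matrix $G_t$. In B we have $G_{t+1}=d^{-1}\sum_j2|w_j|^2u_ju_j^\dagger$. The first two claims follow, using $2e_2(G)=d^{-2}\sum_{i\ne j}|u_i\wedge u_j|^2$.

A new row is a sum of vectors $v_a=\pm w_au_{j_a}$ with independent phases. Averaging the fourth power of its length over these phases, and using $s/2<1$, gives

$$
\mathbb E_{\rm ph}\Big|\sum_av_a\Big|^{2s}\le\Big(\sum_a|v_a|^4+2\sum_{a\ne a'}|v_a|^2|v_{a'}|^2\Big)^{s/2}\le\sum_a|v_a|^{2s}+2\sum_{a\ne a'}|v_a|^s|v_{a'}|^s .
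$$

Since $\langle|u|^s\rangle^2\le\tau^s$, this proves the first bound in (11).

The second follows from the von Bahr–Esseen inequality [21],

$$
\mathbb E\Big\|\sum_i\eta_i\Big\|^s\le2^s\sum_i\mathbb E\|\eta_i\|^s .\tag{12}
$$

By symmetrization, this holds for independent centered vectors in any Hilbert space. ∎

Let $T_L$ be the first time that $\tau_t>L$. The maximal inequality and iteration of (11) give

$$
\mathbb P(T_L<\infty)\le\frac{\mathbb E\tau_0}{L},\qquad
\mathbb E[\Theta_t;T_L\ge t]\le\phi(s)^t\,\mathbb E\Theta_0+CL^s .\tag{13}
$$

Choosing $L=y^{1/3}$, we obtain for either start, uniformly in $d$ and $t$,

$$
\mathbb P(\Theta_t>y)\le Cy^{-1/3}.\tag{14}
$$

### B. The law of a typical row

The next lemma says that a typical row is distributed as $\sqrt V\,G_t^{1/2}\zeta$.

**Lemma 4.** *Take the Gaussian start and let $t\to\infty$ with $d$. For each $\eta\in\mathbb C^k$,*

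$$
\big\langle e^{i\operatorname{Re}\eta^\dagger u}\big\rangle_t-\mathbb E_V\,e^{-V\eta^\dagger G_t\eta/4}\to0\quad\text{in probability.}
$$

*Proof.* Fix $\ell$ and condition on $X_{t-\ell}$. Follow the inputs of two uniformly chosen rows backwards for $\ell$ steps. Up to a total variation error $O_\ell(1/d)$, we see two independent copies of the tree of Sec. II C, with independent uniform sites at the leaves.

The empirical characteristic function therefore has conditional variance $O_\ell(1/d)$. Its conditional mean is $\mathbb E\prod_v\chi(|L_v|\eta)+O_\ell(1/d)$. Here $L_v$ is the product of the weights $w$ leading to the leaf $v$, and $\chi(\eta)=\langle J_0(|\eta^\dagger u|)\rangle_{t-\ell}$. The Bessel function comes from the phase average.

Taylor's formula gives

$$
\big|\chi(\eta)-e^{-\eta^\dagger G_{t-\ell}\eta/4}\big|\le C\,\Theta_{t-\ell}|\eta|^{2s}.
$$

Also $\sum_v|L_v|^2=V^{(\ell)}$ and $\mathbb E\sum_v|L_v|^{2s}=\phi(s)^\ell$. Hence

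$$
\Big|\mathbb E\prod_v\chi(|L_v|\eta)-\mathbb E\,e^{-V^{(\ell)}\eta^\dagger G_{t-\ell}\eta/4}\Big|\le C\,\Theta_{t-\ell}|\eta|^{2s}\phi(s)^\ell .
$$

By (11) and (14), $\Theta_{t-\ell}$ is tight uniformly in $\ell$, and $G_t-G_{t-\ell}\to0$ in probability. Let $d\to\infty$ and then $\ell\to\infty$. ∎

### C. Dressed observables

We now construct a perturbed test function, in the sense of Ref. [22]. With independent copies $W_j$ of $W$, put

$$
\hat G=\frac1d\sum_jW_ju_ju_j^\dagger,\qquad F(X)=\mathbb E_Wf(\hat G),\qquad D(X_t)=\mathbb E_tF(X_{t+1})-F(X_t).\tag{15}
$$

Consider a block with inputs $v_a=w_au_{j_a}$. Let $(\Sigma,\Delta)=(W,W)$ in model A and $(\Sigma,\Delta)=(W_1+W_2,W_1-W_2)$ in model B. Let $\Sigma_1,\Sigma_2,\dots$ be independent copies of $\Sigma$, and define

$$
Y=\frac1d\Big(\Sigma\sum_av_av_a^\dagger+\Delta\sum_{a\ne a'}v_av_{a'}^\dagger\Big),\qquad Z=\frac1d\sum_a\Sigma_av_av_a^\dagger .\tag{16}
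$$

The matrix $Y$ is the contribution of the block to the next $\hat G$. The matrix $Z$ is what the block would contribute if its inputs stayed separate and had independent futures.

The key identity is

$$
\sum_{\text{blocks }i}Z_i\overset d=\hat G\quad\text{for every fixed }X .\tag{17}
$$

To see it, collect the coefficient of $u_ju_j^\dagger/d$. In A, the numbers of times that different sites serve as inputs are independent Poisson($K$) variables. By (4), the coefficients are independent copies of $W$. In B, the coefficients are independent copies of $|w|^2(W_1+W_2)$. This has the law of $W$, because (4) gives $W_1+W_2\overset d=2V$.

Now replace $Z_i$ by $Y_i$ one block at a time, as in Lindeberg's method. With $R_i=\sum_{i'<i}Y_{i'}+\sum_{i'>i}Z_{i'}$, Eq. (17) gives

$$
D(X)=\sum_{i=1}^{d/p}\mathbb E\,\mathcal E_i,\qquad \mathcal E_i=\mathbb E_i\big[f(R_i+Y_i)-f(R_i+Z_i)\big].\tag{18}
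$$

Here $\mathbb E_i$ averages over the phases and the $W$ variables of block $i$, on which $R_i$ does not depend.

The blocks are independent in A, and independent given the pairing in B. Inequality (12) therefore yields, uniformly in $i$ and $k$,

$$
\mathbb E\|\hat G-G\|^s+\mathbb E\|R_i-G\|^s\le Cd^{1-s}\Theta .\tag{19}
$$

### D. The drift

**Lemma 5.** *Fix $k$ and $f\in C_c^\infty(\mathcal C_k)$, extended by zero.*

*(a) For every configuration, $t_*|D(X)|\le C(1+\tau)^2$.*

*(b) Suppose a deterministic sequence of configurations has bounded $\Theta$, and its empirical laws converge to the law of $\sqrt V\,G^{1/2}\zeta$ for some $G\ge0$. Then $t_*D(X)\to\mathcal Lf(G)$.*

*Proof.* Drop the block index. Since $\mathbb E_iY=\mathbb E_iZ$, we have $\mathcal E=\mathbb E_i[g(Y)-g(Z)]$, where

$$
g(A)=f(R+A)-f(R)-f'(R)[A].
$$

Because $R\ge0$ and $f$ has compact support, for all $A\ge0$,

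$$
\|g'(A)\|+\|g''(A)\|\operatorname{tr}A\le C\min(1,\operatorname{tr}A).\tag{20}
$$

*Uniform bound.* If $r\le1$ then $\mathcal E=0$. Otherwise let $v_1$ be the longest input, and multiply all the others by $\theta\in[-1,1]$. The resulting $\mathcal E(\theta)$ is even, by the phase average. It vanishes at $\theta=0$, where $Y$ and $Z$ have the same law. So it suffices to bound $\mathcal E''(\theta)$.

Both $Y$ and $Z$ have the form $A=(B_0+\theta B_1)(B_0+\theta B_1)^\dagger$. With $\bar W=\Sigma+\sum_a\Sigma_a$,

$$
\|B_1\|^2\le\frac{r\bar W}d\sum_{a\ge2}|v_a|^2,\qquad\operatorname{tr}A\le\frac{r^2\bar W}{d}|v_1|^2 .
$$

We have $\|\partial_\theta A\|^2\le4\|B_1\|^2\operatorname{tr}A$ and $\partial_\theta^2A=2B_1B_1^\dagger$. Thus (20) gives

$$
|\partial_\theta^2g(A)|\le C\|B_1\|^2\min(1,\operatorname{tr}A).
$$

In every case of (6), $\mathbb E\min(W/d,W^2/d^2)\le C/(dt_*)$. Since $\bar W$ is a sum of at most $3r$ copies of $W$, the same bound holds for $\bar W$ with an extra factor $Cr^3$. Therefore

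$$
dt_*|\mathcal E|\le Cr^6\sum_{a\ne a'}(1+|v_a|^2)|v_{a'}|^2 .\tag{21}
$$

Averaging over the inputs proves (a).

When $\Theta$ is bounded, the right side of (21) is bounded in $L^s$, hence uniformly integrable. Under the hypotheses of (b), Eq. (19) shows that $R_i\to G$ in probability, uniformly in $i$. The inputs converge jointly in law to independent vectors $w_a\sqrt{V_a}\,\xi_a$. It is thus enough to find the limit of $dt_*\mathcal E$ when $r$ is fixed, $R\to G$ and the $v_a$ converge, and then to average that limit.

*The case $\mu\le2$.* Both $Y$ and $Z$ are finite sums of terms $Wvv^\dagger/d$ with independent $W$'s. We have

$$
|g(A+A')-g(A)-g(A')|\le C\|A\|\|A'\| .
$$

So we may apply $g$ term by term, with an expected error $O(d^{-2})=o(1/(dt_*))$. For one term,

$$
\mathbb E\,g(Wvv^\dagger/d)=\int_0^\infty\partial_yg(yvv^\dagger)\,\mathbb P(W>yd)\,dy .
$$

For $\mu<2$, apply dominated convergence using (20) and the tail of $W$. For $\mu=2$, use $\partial_yg=yf''(R)[vv^\dagger,vv^\dagger]+O(y^2)$ on $y\le1$. The range $1/d<y<1$ then supplies the logarithm in (6), and the remaining contributions are $O(d^{-2})$. In both cases

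$$
dt_*\,\mathbb E\,g(Wvv^\dagger/d)\to\frac{\Psi(v)}\kappa,\qquad
\Psi(v)=\begin{cases}\int g(yvv^\dagger)\,\nu(dy),&\mu<2,\\[2pt] \frac12f''(G)[vv^\dagger,vv^\dagger],&\mu=2,\end{cases}
$$

where in $\Psi$ the function $g$ is taken at $R=G$. Hence

$$
dt_*\mathcal E\to\frac p\kappa\Big[\mathbb E_{\rm ph}\Psi\Big(\sum_av_a\Big)-\sum_a\Psi(v_a)\Big].
$$

The function $\Psi$ is homogeneous of degree $2\mu$. Substitute $v_a=w_a\sqrt{V_a}\,\xi_a$ and average first over the Gaussians. The bracket becomes

$$
\mathbb E\Psi(\xi)\,\Big[\Big(\sum_a|w_a|^2V_a\Big)^\mu-\sum_a\big(|w_a|^2V_a\big)^\mu\Big].
$$

By (5) its mean is $\kappa\,\mathbb E\Psi(\xi)$, which equals $\kappa\,\mathcal Lf(G)$. For $\mu=2$ this last step is Wick's rule, with $b=1$. Summing over the $d/p$ blocks proves (b) in this case.

*The case $\mu>2$.* Now $\mathbb EW^2<\infty$. Second-order Taylor expansion of (16) gives

$$
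d^2\mathcal E\to\frac12\sum_{a\ne a'}\Big(\mathbb E\Delta^2\,f''[v_av_{a'}^\dagger,v_{a'}v_a^\dagger]+\operatorname{Var}\Sigma\;f''[v_av_a^\dagger,v_{a'}v_{a'}^\dagger]\Big).
$$

We have $\mathbb E\,v_av_a^\dagger=G/K$ and $\mathbb E\,r(r-1)/K^2=1/p$. We therefore obtain (8), with $t_*=p^2d/\mathbb E\Delta^2$ and $b=\operatorname{Var}\Sigma/\mathbb E\Delta^2$.

The recursion (4) gives $\mathbb EW^2=1/(1-\phi(2))$ in A and $\mathbb EW^2=\phi(2)/(1-\phi(2))$ in B. These yield the stated values of $t_*$ and $b$. ∎

### E. From Gram matrices to entropies

We can now prove Theorem 1.

*Convergence of $G_t$.* Take the Gaussian start. By (14) and (19), $\mathbb E|F(X_t)-f(G_t)|\to0$ uniformly in $t$.

Suppose $t\to\infty$ with $d$. By (14) and Skorokhod's representation, along subsequences we may assume that $\Theta_t$, $G_t$ and the empirical law converge almost surely. Lemma 4 identifies the limiting empirical law. Lemma 5(b) then shows that $t_*D(X_t)-\mathcal Lf(G_t)\to0$ in probability.

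The function $\mathcal Lf$ is continuous on the closed cone and vanishes for large $G$. It also vanishes at singular $G$, because the jumps preserve the range. So $\mathcal Lf\in C_0(\mathcal C_k)$.

Sum the increments of $F$ up to time $\min(\lfloor xt_*\rfloor,T_L)$. Lemma 5(a) allows bounded convergence as $d\to\infty$, and (13) then lets us take $L\to\infty$. This gives

$$
\mathbb Ef(G_{\lfloor xt_*\rfloor})-f(I)-\int_0^x\mathbb E\,\mathcal Lf(G_{\lfloor x't_*\rfloor})\,dx'\to0 .\tag{22}
$$

By (22) and a diagonal argument, every subsequence of these laws has vague limit points $\pi_x$ on $\mathcal C_k$ that are continuous in $x$ and solve the forward equation. Their Laplace transforms satisfy $\hat\pi_z((z-\mathcal L)f)=f(I)$. The density statement in Sec. II D then determines them. Hence $G_{\lfloor xt_*\rfloor}\to\mathcal G_x$ in law.

*The spectrum.* From now on $\tau$ denotes $\operatorname{tr}\check\rho_t$ or its limit. The pair $(\lambda(t),\tau)$ is tight for coordinatewise convergence. In (10), the terms with $j>J$ have conditional variance at most $C_k\tau^2/J$. So every limit point satisfies

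$$
\sum_j\lambda_j\zeta_j\zeta_j^\dagger+\Big(\tau-\sum_j\lambda_j\Big)I\overset d=\mathcal G_x .
$$

Divide the left side by $k$ and let $k\to\infty$. By the law of large numbers, its eigenvalues tend to the $\lambda_j$ and its trace tends to $\tau$, as in Ref. [23]. Thus the limit point is unique.

It remains to rule out weight in very small eigenvalues. This is done in Appendix A.

**Lemma 6.** *In the slow phase there are $\varepsilon,C>0$ such that, for all large $d$, all $x>0$ and all $d^{-\varepsilon}\le\delta\le1$, the spectrum at $t=\lfloor xt_*\rfloor$ obeys*

$$
\mathbb E\sum_j\min(\lambda_j,\delta)\le C\Big[\delta+\big(\delta^{\alpha-1}/x\big)^{1/\alpha}+d^{-\varepsilon/6}\Big].\tag{23}
$$

The left side increases with $\delta$ and is at most $d\delta$. Treating the ranges $d^{-2}\le\delta<d^{-\varepsilon}$ and $\delta<d^{-2}$ with these two facts, we find that it is at most $C_x\delta^c$ for all $\delta\le1$, with some $c>0$. A dyadic sum then gives

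$$
\mathbb E\sum_{\lambda_j\le\delta}\lambda_j\ln(1/\lambda_j)\le C_x\delta^{c/2}.\tag{24}
$$

It follows that $\tau=\sum_j\lambda_j$ in the limit, and that the convergence holds in $\ell^1$. All $\lambda_j$ are positive because $\mathcal G_x$ is nonsingular. The entropies with $n>1$ converge by continuity, and $S_1$ converges by (24).

*Born's rule.* For $k=1$, $\mathcal G_x$ is the stochastic exponential of a centered Lévy process, so it has mean one. Thus $\mathbb E\tau=1$ both before and after the limit, and $\tau$ is uniformly integrable. This transfers all the convergence statements to the BR ensemble.

For the means, note that

$$
\tau S_n\le\tau S_1\le\tau+(\tau-\lambda_1)\ln^+\tau+\sum_j\lambda_j\ln^+(1/\lambda_j).
$$

The last term is uniformly integrable by (24) and the uniform integrability of $\tau$. So is the middle term, because $\tau(\tau-\lambda_1)\le2e_2$ and $\mathbb E\,2e_2\le1$ by Lemma 3. Hence $\mathbb E_{\rm BR}S_n=\mathbb E\,\tau S_n$ converges.

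*Identification of the class.* The generator (7) depends only on $\mu$. The $b$ term in (8) multiplies $\mathcal G_x$ by an independent log-normal scalar of mean one. This does not affect the normalized spectrum in either ensemble.

For Ginibre factors of variance $1/d$, one step maps $G$ in law to $G^{1/2}\big(d^{-1}\sum_{i\le d}\zeta_i\zeta_i^\dagger\big)G^{1/2}$. Taylor expansion gives (22) with $t_*=d$ and $b=0$. The same identification of the spectrum then proves (c). ∎

## IV. Computation of scaling functions

This section concerns the limit laws, so $d\to\infty$ has already been taken.

**Theorem 7.** *Let $1<\alpha\le2$. The following limits hold in probability.*

*(a) As $x\to0$, Eq. (2) holds in both ensembles, with $\alpha$ in place of $\mu$.*

*(b) As $x\to\infty$, we have $x^{-1}\ln(\lambda_k/\lambda_{k+1})\to g_k$, where*

$$
g_k^{\rm IRM}=\frac{\Gamma(k+\alpha-1)}{k!},\qquad
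g_k^{\rm BR}=g_k^{\rm IRM}\Big[1+\frac{2-\alpha}{(\alpha-1)(k+1)}+\frac{\delta_{k,1}}{(\alpha-1)^2}\Big].\tag{25}
$$

Part (a) determines $\alpha$ and the unit of time, and $g_1$ then determines the ensemble. So all these classes are distinct, even after rescaling $x$. For independent Ginibre factors the gaps are all equal, whereas in the stable classes they close like $k^{\mu-2}$.

### A. Determinants

Following Newman [24], we use determinants to reach the spectrum. When $\alpha=2$ we take $b=1$.

A jump in (7) multiplies $\det G$ by $1+y\,\xi^\dagger G^{-1}\xi$, and multiplies $G_{11}$ by $1+y(\xi\xi^\dagger)_{11}/G_{11}$. For every $G$, these factors have the joint law of $1+y|\zeta|^2$ and $1+y|\zeta'|^2$, where $\zeta'$ is the first component of $\zeta$. Hence $(\ln\det\mathcal G_x,\ln(\mathcal G_x)_{11})$ is a Lévy process.

We have

$$
\mathbb E|\zeta|^{2\mu}=\frac{\Gamma(k+\mu)}{\Gamma(k)},\qquad
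\int[\ln(1+y)-y]\,\nu(dy)=\frac{-1}{\mu(\mu-1)},\qquad
\int y\ln(1+y)\,\nu(dy)=\frac1{(\mu-1)^2}.
$$

So $\ln\det\mathcal G_x$ has mean $x\Lambda_k$ and variance at most $Cxk^\alpha$, with $\Lambda_k$ given below. Weighting by $(\mathcal G_x)_{11}$ multiplies the jump intensity by $1+y|\zeta'|^2$, and changes the mean to $x\Lambda_k^{\rm BR}$. For $k\ge1$,

$$
\Lambda_k=-\frac{\Gamma(k+\alpha)}{\alpha(\alpha-1)\Gamma(k)},\qquad
\Lambda_k^{\rm BR}=\Lambda_k+\frac{\Gamma(k+\alpha)}{(\alpha-1)^2\,k!} .\tag{26}
$$

For $\alpha=2$ the same formulas follow from (8) and Girsanov's theorem. We set $\Lambda_0=\Lambda_0^{\rm BR}=0$.

Realize $\mathcal G_x$ as the left side of (9). The Cauchy–Binet formula shows that $U=\det\mathcal G_x/(k!\,e_k(\lambda))$ is a convex combination of the variables $|\det(\zeta_j)_{j\in J}|^2/k!$, with $|J|=k$. Each squared determinant is a product of independent Gamma variables of shapes $1,\dots,k$. So each of these variables has mean one, and mean logarithm at least $-1-\ln k$. By Jensen's inequality,

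$$
\mathbb E[\ln U\mid\lambda]\le0,\qquad\mathbb E\big[|\ln U|\mid\lambda\big]\le3+\ln k .\tag{27}
$$

### B. Small $x$

As $x\to0$ we have $\mathcal G_x\to I$ for every $k$. Given $\lambda$, the ratio $\operatorname{tr}\mathcal G_x/(k\tau)$ has mean one and variance at most $1/k$. So $\tau\to1$ in probability, and hence in $L^1$. The two ensembles therefore merge, and it suffices to treat IRM.

*The bulk of the spectrum.* Put $\epsilon=x^{1/(\alpha-1)}$ and $E_k=k!\,e_k$. By (26) and (27), for each $z>0$,

$$
\epsilon\ln E_{\lfloor z/\epsilon\rfloor}\to-\frac{z^\alpha}{\alpha(\alpha-1)} .
$$

Newton's inequalities make $\ln E_k$ concave in $k$, so this convergence is locally uniform. The bound $E_k\le\tau^k$ controls small and large $z$. Laplace's method applied to $\sum_kE_k(y/\epsilon)^k/k!$ now gives

$$
\epsilon\sum_j\ln(1+y\lambda_j/\epsilon)\to\max_{z>0}\Big[z\ln\frac{ey}z-\frac{z^\alpha}{\alpha(\alpha-1)}\Big].
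$$

Both sides are concave and differentiable in $y$, so their derivatives converge:

$$
\sum_j\frac{\lambda_j}{1+y\lambda_j/\epsilon}\to e^{-h},\qquad\text{where}\quad \ln y=h+\frac{\ln((\alpha-1)h)}{\alpha-1}.\tag{28}
$$

Choose an index $J$ with probabilities $\lambda_j/\tau$, and let $\Xi$ be an independent standard logistic variable. The left side of (28), divided by $\tau$, is the conditional probability that $\ln(\epsilon/\lambda_J)+\Xi$ exceeds $\ln y$. So this variable converges in conditional law to $h+\ln((\alpha-1)h)/(\alpha-1)$, with $h$ exponential of mean one.

Its conditional mean is $S_1-\ln(\tau/\epsilon)$, and the mean of the limit is

$$
1+\frac{\ln(\alpha-1)-\gamma}{\alpha-1}.
$$

This gives the formula for $S_1$, once we control the two tails.

*The tails.* The limit of (23) shows that, for $\eta\le1$, eigenvalues below $\eta\epsilon$ have expected total weight at most $C\eta^{1-1/\alpha}$.

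For large eigenvalues, start from $\sum_j\ln(1+k\lambda_j)\ge\ln(E_kk^k/k!)$. By (27), $\mathbb E\ln E_k\ge x\Lambda_k$. Stirling's formula then gives

$$
\mathbb E\sum_j[k\lambda_j-\ln(1+k\lambda_j)]\le Cxk^\alpha+1+\ln k .
$$

Consequently

$$
\mathbb E\sum_{\lambda_j>1/k}\lambda_j\le C\Big[(\epsilon k)^{\alpha-1}+\frac{1+\ln k}k\Big].\tag{29}
$$

Let $k_0=\lceil x^{-1/\alpha}\rceil$. Eigenvalues above $1/k_0$ have total weight $O(x^{1/\alpha}\ln(1/x))$ in probability, and they contribute $o(1)$ to $S_1$. For the other eigenvalues, sum the two tail bounds dyadically. The contribution to the mean of $|\ln(\epsilon/\lambda_J)|$ from outside $[\eta\epsilon,\epsilon/\eta]$ vanishes as $x\to0$ and then $\eta\to0$. This proves the formula for $S_1$.

*The second Rényi entropy.* Sum (29) dyadically over $k_0\le k\le1/\epsilon$. Eigenvalues above $1/k_0$ contribute to $\sum_j\lambda_j^2$ at most the square of their total weight, and those below $\epsilon$ contribute at most $\epsilon\tau$. This gives $\sum_j\lambda_j^2\le x^{2/\alpha-o(1)}$ in probability.

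Conversely, take $k=2$. Equation (9) gives $\mathcal G_x=\tau I+O(\|\lambda\|_2)$ in probability, so $\ln(\det\mathcal G_x/(\mathcal G_x)_{11}^2)=O(\|\lambda\|_2)$. For $\alpha<2$, the small jumps of this Lévy process are asymptotically $y(|\zeta|^2-2|\zeta'|^2)$. After division by $x^{1/\alpha}$ it therefore tends to a nondegenerate stable law. For $\alpha=2$ the limit is a nondegenerate Gaussian. Thus $\|\lambda\|_2\ge x^{1/\alpha+o(1)}$, which completes (a).

### C. Large $x$

By (26), (27) and the law of large numbers, $x^{-1}\ln e_k\to\Lambda_k$ in the IRM ensemble.

Weighting the pair $(\lambda,\zeta)$ by $(\mathcal G_x)_{11}$ gives $\lambda$ its BR law. The conditional density of $\zeta$ is then $(\mathcal G_x)_{11}/\tau$, whose second moment is at most $2$. So $\ln U$ remains tight, and $x^{-1}\ln e_k\to\Lambda_k^{\rm BR}$ in the BR ensemble.

In each ensemble, $2\Lambda_k-\Lambda_{k-1}-\Lambda_{k+1}$ equals the positive number $g_k$ in (25). Hence $e_{k+1}e_{k-1}/e_k^2\to0$.

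Finally, expand $e_k^2$ as a sum over pairs of index sets. In each unequal pair, move to the first set the smallest index that lies only in the second. This map is at most $(k+1)$-to-one, so

$$
e_k^2\le\lambda_1\cdots\lambda_k\,e_k+(k+1)\,e_{k+1}e_{k-1}.
$$

It follows that $e_k/(\lambda_1\cdots\lambda_k)\to1$, which proves (b). ∎

## V. Conclusions and extensions

For the sparse models studied here, the IRM and BR classes of Ref. [1] are the endpoints $\alpha=2$ of two continuous families. Slow purification, complex amplitudes and light-tailed entries are not enough to select the Ginibre laws. Several questions remain open.

**Strong disorder.** For $\phi'(1)\ge0$ we have only bounded the Born-rule purification time. Independent products in this regime are not covered.

**Locality.** Our graphs are redrawn at every step and are locally trees. We have not shown that the stable classes occur on a finite-dimensional lattice, or at finite charge density. Our results therefore leave untouched the prediction of Ref. [1] for generic local circuits in a volume-law phase.

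**Real matrices.** Replacing uniform phases by random signs should replace $\zeta$ in (7) by a real Gaussian vector. We expect a second stable family, ending at the real classes of Ref. [6].

## Appendix A: Suppression of small eigenvalues

We prove Lemma 6. Use the basis start and put $\varepsilon=(s-1)/6$. Dress the function

$$
f(G)=\ln\det(I+G/\delta),
$$

so that $0\le F\le\tau/\delta$. Equations (17)–(19) still apply. Define the effective rank

$$
\mathcal N_t=\operatorname{tr}G_t(\delta+G_t)^{-1}.
$$

Then $\delta\mathcal N_t\le\sum_j\min(\lambda_j,\delta)\le2\delta\mathcal N_t$. We will show that a large $\mathcal N_t$ forces $F$ to decrease quickly.

### 1. Every block decreases $F$

Put $\tilde v_a=(\delta+R)^{-1/2}v_a/\sqrt d$ and

$$
\Phi(c_1,\dots,c_r)=\ln\det\Big(I+\sum_ac_a\tilde v_a\tilde v_a^\dagger\Big).
$$

By concavity, the phase average of $f(R+Y)-f(R)$ is at most $\Phi(\Sigma,\dots,\Sigma)$. Also $f(R+Z)-f(R)=\Phi(\Sigma_1,\dots,\Sigma_r)$.

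All mixed second derivatives of $\Phi$ are nonpositive. For such a function, Lorentz's rearrangement inequality [25] says that, among couplings of identically distributed arguments, the mean is smallest when the arguments coincide. Hence $\mathcal E\le0$.

When $r=2$ we can quantify the concavity step. After conjugation by $(\delta+R)^{-1/2}$, write $Y=\bar Y+B$, where $\bar Y$ is the phase average. The variables $B$ and $-B$ have the same law, and

$$
\tfrac12\sum_\pm\ln\det(I+\bar Y\pm B)-\ln\det(I+\bar Y)\le-\frac{\|B\|^2}{2(1+\operatorname{tr}\bar Y)^2}.
$$

The phase average of $\|B\|^2$ is $2\Delta^2|\tilde v_1|^2|\tilde v_2|^2$. Thus

$$
-\mathcal E\ge\mathbb E_W\frac{\Delta^2|\tilde v_1|^2|\tilde v_2|^2}{\big(1+\Sigma(|\tilde v_1|^2+|\tilde v_2|^2)\big)^2}.
$$

Suppose that both $|\tilde v_a|^2$ are within fixed factors of $\mathcal N/d$, where $1\le\mathcal N\le\sqrt d$. Then

$$
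-\mathcal E\ge c\,\mathcal N^\alpha/(dt_*).\tag{A1}
$$

For $\mu<2$, this comes from the event $W_1>d/\mathcal N$. For $\mu=2$ it comes from the range $4\le W_1\le\sqrt d$. In model B we also impose $W_2\le2$ in both cases. For $\mu>2$ it follows from $\mathbb P(\Delta\ne0)>0$.

### 2. A positive fraction of blocks obey (A1)

Condition on $X_t$, and suppose that $\Theta_t\le d^\varepsilon$ and $\mathcal N:=\mathcal N_t\ge1$. Let $Q=(\delta+G_t)^{-1/2}$. The transformed rows $Qu_j$ evolve by the same rule as the original ones. We mark their statistics with a superscript $Q$. Initially

$$
\tau^Q_t=\mathcal N,\qquad\mathcal N^s\le\Theta^Q_t\le\delta^{-s}\Theta_t\le d^{3\varepsilon}\le\sqrt d .
$$

Run for $\ell=\lceil\ln^2d\rceil$ steps, stopping if $\tau^Q$ exceeds $4\mathcal N$. By (13), stopping has probability at most $1/4$. On the event of no earlier stopping, the expectation of $\Theta^Q$ is at most $Cd^{3\varepsilon}$ throughout, and at most $C\mathcal N^s$ at the end. By (11), the total changes of $G^Q$ and $\tau^Q$ before stopping are $O(\ell d^{-3\varepsilon/s})=o(1)$ in $L^s$.

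So, with probability at least $1/2$,

$$
\Theta^Q_{t+\ell}\le C\mathcal N^s,\qquad|\tau^Q_{t+\ell}-\mathcal N|\le\tfrac14,\qquad\|G^Q_{t+\ell}-G^Q_t\|\le\tfrac14 .
$$

On this event, the Hölder and Markov inequalities show that a fixed positive fraction of the rows satisfy $\mathcal N/4\le|Qu_j|^2\le C\mathcal N$.

In the next step, each block has a fixed positive probability of having exactly two inputs, both from such rows, with weights bounded above and below. By (19), $\|Q(R_i-G_{t+\ell})Q\|\le1/4$ with probability $1-o(1)$. In that case $\frac12\le Q(\delta+R_i)Q\le\frac32$, so $|\tilde v_a|^2$ is comparable to $\mathcal N/d$.

Summing (A1) over the blocks, and using $\mathcal E\le0$ in all other cases, we obtain

$$
\mathbb E_t\big[F(X_{t+\ell})-F(X_{t+\ell+1})\big]\ge c\,\mathcal N_t^\alpha/t_* .
$$

### 3. Summation over time

The process $F(X_t)$ is a nonnegative supermartingale with $F(X_0)\le1/\delta$. Therefore

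$$
\sum_{t\ge0}\mathbb E\big[\mathcal N_t^\alpha;\ \Theta_t\le d^\varepsilon,\ \mathcal N_t\ge1\big]\le Ct_*/\delta .\tag{A2}
$$

Next, $(\delta\mathcal N_t)^2\le2e_2+\delta\tau$, which has mean at most $2$. By (14) and the Cauchy–Schwarz inequality,

$$
\mathbb E[\delta\mathcal N_t;\Theta_t>d^\varepsilon]\le Cd^{-\varepsilon/6}.
$$

Finally, $\mathcal N_t$ is a concave function of the martingale $G_t$, so its mean is nonincreasing. Bound its mean at time $\lfloor xt_*\rfloor$ by the average over times $0,\dots,\lfloor xt_*\rfloor$, and apply Hölder's inequality to (A2). This gives

$$
\delta\,\mathbb E\mathcal N_{\lfloor xt_*\rfloor}\le\delta+C\delta(\delta x)^{-1/\alpha}+Cd^{-\varepsilon/6},
$$

which implies (23). ∎

## Appendix B: Fast purification under Born's rule

We prove Proposition 2. Let $\tau_t=\operatorname{tr}\check\rho_t$. Its average over the phases is

$$
\bar\tau_t=\frac1d\sum_{\rm paths}\prod|w|^2,
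$$

where the sum runs over all paths through the first $t$ steps. This is a martingale of mean one. So the probability that some initial segment of a path has weight greater than $d\ln d$ is at most $1/\ln d$.

The paths with no such segment contribute to $\bar\tau_t$ an amount with mean

$$
\mathbb P\Big(\max_{i\le t}\mathsf S_i\le\ln(d\ln d)\Big).
$$

Here $\mathsf S$ is the random walk whose steps have the law of $\ln|w|^2$ weighted by $K|w|^2$. The steps have mean $\phi'(1)$ and finite positive variance. Under either hypothesis this probability tends to zero, by the law of large numbers or the central limit theorem.

Thus $\bar\tau_t\to0$ in IRM probability. By the conditional Markov inequality, so does $\tau_t$. Since $2e_2\le\tau_t^2$ and $\mathbb E\,2e_2\le1$, for every $L$,

$$
\mathbb E_{\rm BR}\big[1-\operatorname{tr}\rho_t^2\big]=\mathbb E\Big[\frac{2e_2}{\tau_t};\tau_t>0\Big]\le\mathbb E[\tau_t;\tau_t\le L]+\frac1L .
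$$

Let $d\to\infty$ and then $L\to\infty$. ∎

## References

[1] A. De Luca, C. Liu, A. Nahum and T. Zhou, *Universality classes for purification in nonunitary quantum processes*, arXiv:2312.17744.

[2] G. Akemann, Z. Burda and M. Kieburg, Phys. Rev. E **102**, 052134 (2020).

[3] D.-Z. Liu, D. Wang and Y. Wang, Commun. Math. Phys. **399**, 1811 (2023).

[4] A. Ahn, *Extremal singular values of random matrix products and Brownian motion on GL(N,C)*, arXiv:2201.11809.

[5] V. B. Bulchandani, S. L. Sondhi and J. T. Chalker, *Random-matrix models of monitored quantum circuits*, arXiv:2312.09216.

[6] F. Gerbino, D. Kim, G. Giachetti, A. De Luca and X. Turkeshi, *Universal purification dynamics in real non-unitary quantum processes*, arXiv:2603.10751.

[7] B. Magni, F. Gerbino, X. Turkeshi and A. De Luca, *Universal purification dynamics of monitored Clifford circuits*, arXiv:2607.06683.

[8] B. Hanin and M. Nica, Commun. Math. Phys. **376**, 287 (2020).

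[9] J. Cook and B. Derrida, J. Stat. Phys. **61**, 961 (1990).

[10] B. Derrida and H. Spohn, J. Stat. Phys. **51**, 817 (1988).

[11] S. W. P. Kim and A. Lamacraft, arXiv:2404.07263.

[12] F. Gerbino, G. Giachetti, P. Le Doussal and A. De Luca, arXiv:2501.00547.

[13] J. Schweinsberg, Stochastic Process. Appl. **106**, 107 (2003).

[14] G. Birzu, O. Hallatschek and K. S. Korolev, Proc. Natl. Acad. Sci. USA **115**, E3645 (2018).

[15] J. Tourniaire, *A branching particle system as a model of semipushed fronts*, Ann. Probab. (2024).

[16] J. D. Biggins, J. Appl. Probab. **14**, 25 (1977).

[17] Q. Liu, Stochastic Process. Appl. **86**, 263 (2000).

[18] P. R. Jelenković and M. Olvera-Cravioto, *Implicit renewal theory and power tails on trees*, Adv. Appl. Probab. **44**, 528 (2012).

[19] G. A. Hunt, Trans. Amer. Math. Soc. **81**, 264 (1956).

[20] F. Hirsch and J.-P. Roth, *Opérateurs dissipatifs et codissipatifs invariants sur un espace homogène*, Lecture Notes in Math. **404** (Springer, 1974).

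[21] B. von Bahr and C.-G. Esseen, Ann. Math. Statist. **36**, 299 (1965).

[22] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986).

[23] G. Olshanski and A. Vershik, Amer. Math. Soc. Transl. Ser. 2 **175**, 137 (1996).

[24] C. M. Newman, Commun. Math. Phys. **103**, 121 (1986).

[25] G. G. Lorentz, Amer. Math. Monthly **60**, 176 (1953).
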